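# Forecasting at the Critical Slope: The 1-Lipschitz Swap Regret Is Θ(log² T)

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster that takes bets on its own predictions has to correct them as outcomes arrive. Zhao and Ermon (2021) do this by minimizing the swap regret of a weighted squared loss against all 1-Lipschitz maps, and they bound this regret by $O(\sqrt{T\log T})$. We show that its minimax value is $\Theta(\log^2T)$. The upper bound is deterministic, and the lower bound holds even for randomized forecasts of binary outcomes. The class of 1-Lipschitz maps turns out to be critical. The regret is $\Theta(\log T)$ for every fixed Lipschitz constant below 1, and polynomial in $T$ for every fixed constant above 1. For two-dimensional forecasts, we show that the 1-Lipschitz swap regret is $T^{1/5}$ up to logarithmic factors.

## 1 Introduction

A probability forecast is easier to act on when the forecaster puts money behind it. Zhao and Ermon (2021) turned this idea into a mechanism in which each decision maker insures herself by betting with the forecaster. The forecaster must then adjust its predictions so that the bets do not drain it. Their adjustment rests on a swap regret guarantee: no 1-Lipschitz relabeling of past predictions would have reduced the squared loss by more than $O(\sqrt{T\log T})$. We ask how small this regret can be.

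The question has a direct meaning for insurance. Suppose an airline sells delay insurance at its forecasted probability. Carol flies often and has no private information. She follows a fixed rule: the cheaper the insurance, the more she buys. The airline would like no such rule to earn much relative to the size of its bets, even the best rule in hindsight. A map $\psi$ is 1-Lipschitz exactly when $\psi(\lambda)-\lambda$ has slopes in $[-2,0]$. So swap regret against these maps measures the risk-adjusted profit of the best downward-sloping demand curve of bounded slope.

One would expect a polynomial answer, since Lipschitz functions form a nonparametric class and the known swap regret bounds for squared loss are of order $T^{1/3}$ or larger. The answer is in fact much smaller, and it depends sharply on the Lipschitz constant $L$.

| Forecasts | Lipschitz constant | Minimax swap regret |
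|---|---|---|
| Interval | $L\le 1-1/T$ | $\Theta\big(\log T\cdot\log\frac{2}{1-L}\big)$ |
| Interval | $L=1$ | $\Theta(\log^2T)$ |
| Interval | fixed $L>1$ | $\Omega(T^{0.14})$ |
| Square | $L=1$ | $\tilde\Theta(T^{1/5})$ |

The main construction is the $\Omega(\log^2T)$ adversary. It extracts regret of order $\log T$ at each of $\log T$ scales, and arranges the scales so that a single demand curve collects all of it.

## 2 Background

### 2.1 Swap Regret with Weights

Let $D=[-1,1]^d$ with the Euclidean norm, where $d\in\{1,2\}$.

**Protocol 1: Weighted Forecasting.** For $t=1,\dots,T$:

1. The forecaster announces $\lambda_t\in D$.
2. The adversary announces a weight $w_t\in[0,1]$ and a target $z_t\in D$.
3. The forecaster loses $w_t|e_t|^2$, where $e_t=z_t-\lambda_t$.

For $f:D\to\mathbb R^d$ define
$$B(f)=\sum_tw_t\langle f(\lambda_t),e_t\rangle,\qquad V(f)=\sum_tw_t|f(\lambda_t)|^2 .$$
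The *gain* of a map $\psi$ with *displacement* $f=\psi-\mathrm{id}$ is
$$G(\psi)=\sum_tw_t\big(|z_t-\lambda_t|^2-|z_t-\psi(\lambda_t)|^2\big)=2B(f)-V(f).\tag{1}$$
The swap regret is the supremum of $G(\psi)$ over $L$-Lipschitz maps $\psi:D\to D$. Projecting $\psi$ onto $D$ cannot lower its gain, so maps into $\mathbb R^d$ give the same supremum.

We write $R^d_T(L)$ for the minimax expected swap regret of a forecaster that knows $T$ and $L$ and may randomize. All implied constants are absolute, and $T$ is assumed to exceed an absolute constant.

Theorem 2 of Zhao and Ermon (2021) concerns $d=1$ and $L=1$. Their loss $(r_t+s_t\lambda_t)^2$ corresponds to $w_t=s_t^2$ and $z_t=-r_t/s_t$, after normalizing the largest stake to 1. In their mechanism $z_t$ ranges over $[-2,2]$, and our Theorem 1 covers this range too.

### 2.2 Swap Maps as Demand Curves

In the insurance mechanism, an agent with loss $l(a,y)$ sees a probability $\mu$ for $y\in\{0,1\}$. She takes a best response $a(\mu)$ and insures herself with the stake $b(\mu)=l(a(\mu),1)-l(a(\mu),0)$. If the forecaster charges no spread, it pays her $b(\mu)(y-\mu)$.

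**Lemma 1.** *For every loss $l$, the stake $b(\mu)$ is nonincreasing in $\mu$.*

The proof is in Appendix D. Now put $\lambda=2\mu-1$ and $z=2y-1$, and regard $b$ as a function of $\lambda$. Then $B(b)$ is twice the total payout, and $V(b)$ is the sum of squared stakes. We call $b$ a *demand curve* if it is nonincreasing and, in addition, 2-Lipschitz. Demand curves are exactly the displacements of 1-Lipschitz maps.

## 3 Limits of Swap Regret Minimization

### 3.1 The minimax rate

Our main result determines the regret for all $L\le1$ (proof in Appendix A).

**Theorem 1.** *Let $0\le L\le1$ and $\epsilon=\max\{1-L,1/T\}$. Then*
$$R^1_T(L)=\Theta\big(\log T\cdot\log(2/\epsilon)\big).$$
*In particular, $R^1_T(1)=\Theta(\log^2T)$. Moreover:*

1. *A deterministic forecaster attains the upper bound, even for targets in $[-2,2]$.*
2. *The lower bound holds with unit weights, targets in $\{-1,1\}$, nondecreasing maps $\psi$, and an adversary that chooses $z_t$ without seeing $\lambda_t$.*

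Thus, for $L\le 1$, letting the adversary move last and choose weights changes the regret by only a constant factor. For the airline, the theorem has the following consequence (proof in Appendix D).

**Corollary 1.** *Some forecaster guarantees*
$$B(b)\le\gamma\sqrt{V(b)}+\gamma^2\quad\text{for all demand curves }b$$
*with $\gamma=O(\log T)$. Every such guarantee requires $\gamma=\Omega(\log T)$.*

The lower bound is built from epochs. Divide a *window* $W=[m-N\beta,\,m+N\beta]$ into $N$ cells of width $2\beta$. The *ramp* $\phi_i$ equals $1$ to the left of cell $i$, equals $-1$ to its right, and is linear on the cell.

**Lemma 2.** *Let $N\ge4$, $K=\log N$, $0<\beta\le1/16$ and $W\subset[-\frac12,\frac12]$. There is an adversary that plays at most $2K/\beta^2$ rounds and, against every forecaster, achieves*
$$\mathbb E\max_i\sum_t\phi_i(\lambda_t)e_t\ge\frac{K}{8\beta}.$$
*It draws each $z_t\in\{-1,1\}$ with a mean $p_t\in W$ that depends only on earlier rounds.*

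A ramp scaled to height of order $\beta$ therefore gains $\Omega(\log N)$ in one epoch. The difficulty is to add these gains across epochs. The forecaster can revisit an old window to cancel its errors, and ramps chosen later also act on earlier rounds.

We handle both problems with one choice. After each epoch, the next window is placed on the side indicated by the sign of the epoch's total residual, and the winning ramp is shifted to vanish on that side. Revisits then help the adversary in expectation. The shift also earns enough to pay for the constant part of all later ramps.

### 3.2 Steeper maps

Above $L=1$ a displacement may slope upward, and the polylogarithmic rate is lost (proof in Appendix B).

**Theorem 2.** *There are constants $c,C>0$ such that for $0<\epsilon\le1$,*
$$c\big(\log^2T+(\epsilon^2T)^{0.14}\big)\le R^1_T(1+\epsilon)\le C\big(\log^2T+\epsilon^2T\big).$$

These bounds do not determine the exponent for fixed $\epsilon$. They do locate the transition: the regret is polylogarithmic in $T$ if and only if $\epsilon\sqrt T$ is.

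### 3.3 Two-dimensional forecasts

Adding a second coordinate also makes the regret polynomial. Here we can identify the exponent (proof in Appendix C).

**Theorem 3.** *There are constants $c,C>0$ such that*
$$c\,T^{1/5}\le R^2_T(1)\le C\,T^{1/5}\log^4T .$$

The lower bound comes from bending. A 1-Lipschitz map can shorten a segment by a fraction $\kappa^2$ and use the slack to add transverse wiggles of slope $\kappa$. A displacement of size $\delta$ thus allows about $\delta^{-1/2}$ independent wiggles. Each takes $\delta^{-2}$ rounds to learn, which leads to $\delta=T^{-2/5}$.

## 4 Forecaster Strategy

All our upper bounds use a form of defensive forecasting (Vovk et al., 2005). A *test* is a bounded function $h:D\to\mathbb R^d$. Its score is $M(h)=B(h)-9V(h)$, and $M_t(h)$ denotes the score after $t$ rounds.

**Algorithm 1: Forecasting Against a Prior on Tests.** The input is a prior $\pi$. For $t=1,\dots,T$:

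1. Form $F_t(\lambda)=\int h(\lambda)\,e^{-9|h(\lambda)|^2}\,e^{M_{t-1}(h)}\,d\pi(h)$.
2. If $F_t$ has a zero in $D$, announce it as $\lambda_t$.
3. Otherwise announce a $\lambda_t$ with $\langle F_t(\lambda_t),z-\lambda_t\rangle\le0$ for all $z\in D$.

Our priors make $F_t$ continuous. The point in step 3 then exists by Brouwer's theorem, as a fixed point of $\lambda\mapsto\Pi_D(\lambda+F_t(\lambda))$, where $\Pi_D$ is the projection onto $D$.

**Lemma 3.** *Algorithm 1 guarantees $\int e^{M(h)}d\pi(h)\le1$. If $d=1$ and every $F_t$ has a zero, this also holds for targets in $[-2,2]$.*

The proof is in Appendix D. It remains to choose the prior. Because of the term $-V(f)$ in Eq. (1), a displacement only needs to be approximated *relative to its own size*. On an interval, a staircase with $O(\log T)$ steps suffices. On the square we use the following cover (proof in Appendix C).

**Lemma 4.** *Let $\mathcal F$ be the set of displacements of 1-Lipschitz self-maps of $[-1,1]^2$, and let $\kappa,\delta\in(0,1]$. There is a subset $\mathcal F'\subset\mathcal F$ with*
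$$\log|\mathcal F'|=O\Big(\kappa^{-2}\delta^{-1/2}\log^2\frac{2}{\kappa\delta}\Big)$$
*such that every $f\in\mathcal F$ has a $g\in\mathcal F'$ with $|f-g|\le\kappa(\delta+2|f|)$ pointwise.*

We do not address the computational cost of these forecasters.

## 5 Related Work

**Swap regret.** Fixed-point algorithms for swap regret and its restricted versions were developed by Blum and Mansour (2007) and Gordon et al. (2008). For squared loss and randomized forecasts, Fishelson et al. (2025) and Luo et al. (2025) obtain rates of $\tilde O(T^{1/3})$ against arbitrary maps. Okoroafor (2026) shows that this exponent is tight when the comparator can also use side information. Against constant maps, the rate $\Theta(\log T)$ is classical (Cesa-Bianchi and Lugosi, 2006).

**Proximal regret.** Cai et al. (2025) prove $O(\sqrt T)$ regret against proximal maps for convex losses. On an interval, the proximal maps of convex functions are the nondecreasing 1-Lipschitz maps. Theorem 1 shows that for squared loss the minimax regret against this class is $\Theta(\log^2T)$. In particular, strong convexity does not give an $O(\log T)$ bound.

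**Budget balance.** Zhao and Ermon (2021) use swap regret to make one sum, the forecaster's total betting loss, sublinear. Such a sum can also be controlled directly by gradient updates (Angelopoulos et al., 2025). Our lower bounds concern the full swap regret guarantee and do not limit those methods.

**Techniques.** Lemma 3 is a standard defensive forecasting argument, and its score is a weighted version of the second-order score of Okoroafor (2026). Decomposition into thresholds is familiar from U-calibration (Kleinberg et al., 2023). The adversary of Lemma 2 plays a weighted median, as in probabilistic bisection (Horstein, 1963). The order of visits in Theorem 2 comes from the sign preservation game of Qiao and Valiant (2021), developed further by Dagan et al. (2025) and Noarov (2026). Theorem 3 uses the parametrization of monotone operators by Minty (1962) and chaining with a quadratic offset (Rakhlin and Sridharan, 2014).

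**Our contribution.** For 1-Lipschitz maps on an interval, we know of no earlier subpolynomial upper bound and no earlier lower bound above $\log T$. The new ingredients are the multiscale adversary, the relative approximation of displacements, and the bending construction.

## 6 Conclusion

The swap regret bound behind the insurance mechanism can be improved from $O(\sqrt{T\log T})$ to $O(\log^2T)$, and no further. Both a larger Lipschitz constant and a second dimension make the regret polynomial. The exact exponents for $L>1$ and for $d\ge3$ remain open.

## References

Angelopoulos, A. N., Jordan, M. I., and Tibshirani, R. J. (2025). Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330.

Blum, A. and Mansour, Y. (2007). From external to internal regret. *JMLR*, 8.

Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., and Zheng, W. (2025). Proximal regret and proximal correlated equilibria. arXiv:2511.01852.

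Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., Kleinberg, R., and Okoroafor, P. (2025). Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*.

Fishelson, M., Kleinberg, R., Okoroafor, P., Paes Leme, R., Schneider, J., and Teng, Y. (2025). Full swap regret and discretized calibration. arXiv:2502.09332.

Gordon, G. J., Greenwald, A., and Marks, C. (2008). No-regret learning in convex games. *ICML*.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9.

Kleinberg, R., Paes Leme, R., Schneider, J., and Teng, Y. (2023). U-calibration: Forecasting for an unknown agent. *COLT*.

Luo, H., Senapati, S., and Sharan, V. (2025). Simultaneous swap regret minimization via KL-calibration. arXiv preprint.

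Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29.

Noarov, G. (2026). Optimal sequential calibration. arXiv:2612.31356.

Okoroafor, P. (2026). Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856.

Qiao, M. and Valiant, G. (2021). Stronger calibration lower bounds via sidestepping. *STOC*.

Rakhlin, A. and Sridharan, K. (2014). Online non-parametric regression. *COLT*.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Zhao, S. and Ermon, S. (2021). Right decisions from wrong predictions: A mechanism design alternative to individual calibration. *AISTATS*. arXiv:2011.07476.

## A Proof of Theorem 1

### A.1 Lower bound

All weights are 1 in this subsection. Suppose $z_t$ has conditional mean $p_t$ and $\psi$ is determined before $z_t$ is drawn. Then the conditional expected gain of $\psi$ in round $t$ is
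$$(\lambda_t-p_t)^2-(\psi(\lambda_t)-p_t)^2.\tag{2}$$
This is nonnegative if $\psi$ is 1-Lipschitz and fixes $p_t$.

We first derive the lower bound from Lemma 2 and then prove the lemma. Let $N=\lfloor\epsilon^{-1/4}\rfloor$ and $K=\log N$.

If $N<2000$, it suffices to show $\Omega(\log T)$. Draw $p$ uniformly from $[-1,1]$, draw independent $z_t\in\{-1,1\}$ with mean $p$, and take $\psi\equiv p$. The expected posterior variance of $p$ before round $t$ is $\frac2{3(t+1)}$. By Eq. (2), $\mathbb EG(\psi)\ge\sum_t\frac2{3(t+1)}=\Omega(\log T)$.

From now on assume $N\ge2000$, so that $K=\Theta(\log(2/\epsilon))$.

**The adversary.** Set
$$J=\lfloor\tfrac1{16}\log_{10}T\rfloor,\qquad\beta_j=100^{-j}/N,\qquad m_1=0.$$
In epoch $j=1,\dots,J$, run Lemma 2 on $W_j=[m_j-N\beta_j,\,m_j+N\beta_j]$. Let $E_j$ be the set of rounds of this epoch and $\phi^j$ its maximizing ramp. Define
$$S_j=\sum_{t\in E_j}e_t,\qquad\sigma_j=\operatorname{sign}S_j\in\{-1,1\},\qquad m_{j+1}=m_j+2N\beta_j\sigma_j ,$$
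with $\sigma_j=1$ if $S_j=0$. The epochs use at most $3KN^210^{4J}\le N^3T^{1/4}\le T$ rounds. In the remaining rounds, draw targets with mean $z^*=m_{J+1}$.

The point $z^*$ and all windows $W_k$ with $k>j$ lie within $\sum_{k>j}2N\beta_k<N\beta_j$ of $m_{j+1}$. Hence they lie to the right of $W_j$ if $\sigma_j=1$, and to its left otherwise. They also lie within $3N\beta_j$ of $m_j$. In particular, the windows are disjoint and contained in $[-0.03,0.03]$.

**The comparator.** With $a=1/576$, define
$$f_j=a\beta_j(\phi^j+\sigma_j),\qquad f=\sum_{j=1}^Jf_j,\qquad\psi=\mathrm{id}+f.$$
Each $f_j$ vanishes on all later windows and at $z^*$. Since the windows are disjoint, $f$ has slopes in $[-a,0]$, so $\psi$ is nondecreasing and 1-Lipschitz. Also $f(-1)\ge0\ge f(1)$, so $\psi$ maps $[-1,1]$ into itself.

**The gain in epoch $j$.** Split $f=f_{<j}+f_{\ge j}$. With all functions evaluated at $\lambda_t$,
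$$2fe_t-f^2\ \ge\ \big(2f_{<j}e_t-2f_{<j}^2\big)+2f_je_t+2\sum_{k>j}f_ke_t-2f_{\ge j}^2 .\tag{3}$$
We sum each of the four terms over $E_j$ and take expectations. The ends of the epochs are bounded stopping times.

*Earlier ramps.* The first term is half the gain of $\mathrm{id}+2f_{<j}$. This map is 1-Lipschitz, is known when epoch $j$ begins, and fixes $W_j$ pointwise. By Eq. (2), its expected contribution is nonnegative.

*The current ramp.* By Lemma 2 and the choice of $\sigma_j$, the second term contributes at least
$$aK/4+2a\beta_j\,\mathbb E|S_j|.$$

*Later ramps.* Fix $k>j$. The ramp $\phi^k$ equals $\sigma_j$ on $W_j$. Writing $\Delta_t=\phi^k(\lambda_t)-\phi^k(p_t)$, we have
$$\sum_{t\in E_j}(\phi^k(\lambda_t)+\sigma_k)e_t=(\sigma_j+\sigma_k)S_j+\sum_{t\in E_j}\Delta_t(p_t-\lambda_t)+\sum_{t\in E_j}\Delta_t(z_t-p_t).$$
The first part is at least $-2|S_j|$. The second is nonnegative because $\phi^k$ is nonincreasing.

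For the third part, condition on the history before epoch $j$. The ramp $\phi^k$ then belongs to a known set of at most $2^{k-j}N\le N^{2(k-j)}$ candidates. For each candidate, the sum is a martingale with at most $2K/\beta_j^2$ increments, each confined to a predictable interval of length 4. By Hoeffding's lemma it is sub-Gaussian with variance proxy $8K/\beta_j^2$. The expected maximum of $n$ centered sub-Gaussian variables with proxy $v$ is at most $\sqrt{2v\log n}$. So the third part has expectation at least $-6(k-j)K/\beta_j$.

Multiplying by $2a\beta_k$ and summing over $k>j$, the later ramps contribute at least
$$-\tfrac4{99}\,a\beta_j\,\mathbb E|S_j|-12aK\sum_{i\ge1}i\,100^{-i}\ \ge\ -a\beta_j\,\mathbb E|S_j|-aK/8 .$$

*The square.* Since $|f_{\ge j}|\le3a\beta_j$ and $|E_j|\le2K/\beta_j^2$, the last term contributes at least $-36a^2K$.

In total, epoch $j$ contributes at least $aK/8-36a^2K=K/9216$. By Eq. (2), the rounds after epoch $J$ contribute a nonnegative amount in expectation. Therefore
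$$\mathbb EG(\psi)\ge JK/9216.\tag{4}$$

**Reducing the slope to $L$.** The map $\psi_L=L\psi+(1-L)z^*$ is nondecreasing and $L$-Lipschitz. Since $G$ is concave,
$$G(\psi_L)\ge LG(\psi)+(1-L)G(z^*),$$
where $z^*$ also denotes the constant map.

In epoch $j$, the constant map $m_j$ gains at least $-N^2\beta_j^2$ per round in expectation, by Eq. (2). Put $\Delta=z^*-m_j$, so $|\Delta|\le3N\beta_j$. Replacing $m_j$ by $z^*$ changes the gain in round $t$ by
$$2\Delta(z_t-m_j)-\Delta^2\ge2\Delta(z_t-p_t)-15N^2\beta_j^2 .$$
Moreover, $\mathbb E\big|\sum_{t\in E_j}(z_t-p_t)\big|\le\sqrt{2K}/\beta_j$. So the expected gain of $z^*$ in epoch $j$ is at least $-32N^2K-6N\sqrt{2K}\ge-40N^2K$. After epoch $J$ it is nonnegative.

Using Eq. (4), $1-L\le N^{-4}$ and $N\ge2000$, we conclude that
$$\mathbb EG(\psi_L)\ge JK\Big(\frac1{18432}-\frac{40}{N^2}\Big)=\Omega\big(\log T\cdot\log(2/\epsilon)\big).\qquad\square$$

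**Proof of Lemma 2.** Let $A_i$ be the running sum of $\phi_i(\lambda_t)e_t$. Define
$$q_i=\frac{e^{\beta A_i}}{\sum_ke^{\beta A_k}},\qquad\bar\phi=\sum_iq_i\phi_i,\qquad\Phi=\log\Big(\frac1N\sum_ie^{\beta A_i}\Big).$$
In each round the adversary takes $p_t\in W$ to be a zero of the current $\bar\phi$. It stops after $n=\lceil K/\beta^2\rceil\le2K/\beta^2$ rounds, or as soon as some $q_i$ exceeds $1/2$.

The function $\bar\phi$ is nonincreasing and $1/\beta$-Lipschitz, so
$$\bar\phi(\lambda)(p_t-\lambda)\ge\beta\,\bar\phi(\lambda)^2\quad\text{for all }\lambda.\tag{5}$$
In round $t$, the potential $\Phi$ increases by $\Lambda(\beta e_t)$, where $\Lambda(s)=\log\sum_iq_ie^{s\phi_i(\lambda_t)}$. Let $v$ be the variance of $\phi_i(\lambda_t)$ under $q$. The second derivative $\Lambda''(s)$ is the variance under the tilted weights. For $|s|\le1/8$ these weights are at least $e^{-1/4}q_i\ge\frac34q_i$, so $\Lambda''(s)\ge\frac34v$. Since $|\beta e_t|\le 1/8$,
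$$\Lambda(\beta e_t)\ge\beta e_t\,\bar\phi(\lambda_t)+\tfrac38\beta^2e_t^2v .$$

Given the past and $\lambda_t$, we have $\mathbb Ee_t=p_t-\lambda_t$ and $\mathbb Ee_t^2\ge1-p_t^2\ge3/4$. By Eq. (5), the expected increase of $\Phi$ is at least
$$\beta^2\bar\phi(\lambda_t)^2+\frac{\beta^2}4v\ \ge\ \frac{\beta^2}4\sum_iq_i\phi_i(\lambda_t)^2\ \ge\ \frac{\beta^2}8 .$$
The last step holds because at most one ramp has $|\phi_i(\lambda_t)|<1$, and its weight is at most $1/2$.

Let $\alpha$ be the probability of stopping before $n$ rounds. Optional stopping gives $\mathbb E\Phi\ge(1-\alpha)K/8$ at the end. Finally,
$$\beta\max_iA_i=\Phi+\log\big(N\max_iq_i\big).$$
The last term is always nonnegative, and after an early stop it is at least $\log(N/2)\ge K/2$. Hence $\beta\,\mathbb E\max_iA_i\ge(1-\alpha)K/8+\alpha K/2\ge K/8$. $\square$

### A.2 Upper bound

**The prior.** Let $J=\lfloor\log_2T\rfloor$ and $u_j=2^{1-j}$ for $j=1,\dots,J$. The intervals $[u_j,2u_j]$ tile $[u_J,2]$, and $2/T\le u_J<4/T$.

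Partition $[-1,1]$ into $2T$ cells of width $1/T$, and choose a cell $[x,x']$ uniformly. Then independently draw
$$\theta_j^+\sim\mathrm{Unif}[x'-3u_j/\epsilon,\ x'],\qquad\theta_j^-\sim\mathrm{Unif}[x,\ x+3u_j/\epsilon].$$
The test is $h=H/72$, where
$$H(\lambda)=\sum_{j=1}^Ju_j\big(\mathbf 1\{\lambda<\theta_j^+\}-\mathbf 1\{\lambda>\theta_j^-\}\big).$$
The thresholds have densities, so $F_t$ is continuous by dominated convergence. We always have $H(-1)\ge0\ge H(1)$, so $F_t$ has a zero. Lemma 3 therefore applies for targets in $[-2,2]$.

**Rounding a comparator.** Fix an $L$-Lipschitz $\psi:[-1,1]\to[-1,1]$ and extend it to $\mathbb R$ by its endpoint values. Its displacement $f$ has slopes in $[-2,-(1-L)]$ and has a zero $z^*\in[-1,1]$.

Define a distribution $\rho$ on the parameters of $H$ as follows. Take a cell containing $z^*$. Draw independent $v_j^+,v_j^-\sim\mathrm{Unif}[u_j,2u_j]$, and define the thresholds by
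$$\{f>v_j^+\}=(-\infty,\theta_j^+),\qquad\{f<-v_j^-\}=(\theta_j^-,\infty).$$

We have $\theta_j^+<z^*<\theta_j^-$ and $|\theta_j^\pm|\le3$. Thus $|\theta_j^\pm-z^*|\le4\le2u_jT$. The slope bound also gives $(1-L)|\theta_j^\pm-z^*|\le2u_j$. Together these show $|\theta_j^\pm-z^*|\le2u_j/\epsilon$. Since $1/T\le u_j/\epsilon$, each threshold lies in the support of its prior.

Because $f$ is 2-Lipschitz and $f(\theta_j^\pm)=\pm v_j^\pm$, each threshold has density at most $2/u_j$ under $\rho$. It follows that $d\rho/d\pi\le2T(6/\epsilon)^{2J}$. Jensen's inequality and Lemma 3 give
$$\mathbb E_\rho M(h)\le\log\mathbb E_\rho e^{M(h)}\le\log(2T)+2J\log(6/\epsilon).\tag{6}$$

**The regret.** On $[-1,1]$ we have $|f|\le2$, and under $\rho$,
$$\mathbb E_\rho H=\operatorname{sign}(f)\,(|f|-u_J)_+,\qquad|H|\le\sum_{j:\,u_j<|f|}u_j\le2|f|.$$
Since $|e_t|\le3$, the first relation gives $B(f)\le\mathbb E_\rho B(H)+12$. The second gives $V(H)\le4V(f)$. Hence
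$$G(\psi)\le2\,\mathbb E_\rho\big[B(H)-\tfrac18V(H)\big]+24=144\,\mathbb E_\rho M(h)+24 .$$
By Eq. (6), this is $O(\log T\cdot\log(2/\epsilon))$. $\square$

## B Proof of Theorem 2

### B.1 Upper bound

Give probability $1/2$ to the prior of Appendix A.2 for $L=1$, and probability $1/2$ to the test $h(\lambda)=\epsilon\lambda$. The bound in Eq. (6) grows by $\log 2$, so every 1-Lipschitz map still gains at most some $R_0=O(\log^2T)$. Lemma 3 also gives $B(h)\le9\epsilon^2T+\log2$.

Let $\psi=\mathrm{id}+f$ be $(1+\epsilon)$-Lipschitz, and write $f=g+h$. Then $g$ has slopes in $[-4,0]$, so $\mathrm{id}+g/4$ is 1-Lipschitz. Consequently
$$2B(g)\le4R_0+\tfrac14V(g)\le4R_0+\tfrac12V(f)+\tfrac12\epsilon^2T.$$
Adding $2B(h)-V(f)$ gives $G(\psi)\le4R_0+19\epsilon^2T+2\log2$. $\square$

### B.2 Lower bound

The $\log^2T$ term follows from Theorem 1, so we may assume $\epsilon^2T\ge1600$. Let $k\ge0$ be the largest integer with $1600\cdot18^k\le\epsilon^2T$, and set
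$$r=2^k,\qquad U=\lceil3^k/\epsilon\rceil,\qquad a=\frac1{400U},\qquad\nu=3^{-k-1}.$$
Note that $a/\nu\le\epsilon$.

We give a strategy with unit weights under which the regret reaches $(3/2)^k/400$ at some time. From the first such time on, the adversary uses weight zero. This proves the theorem because $\log(3/2)/\log18>0.14$.

**Visiting a cell.** Partition $[-\frac12,\frac12]$ into $3^k$ cells of width $3\nu$. For a cell $[x,x+3\nu]$, let $\chi^+$ and $\chi^-$ be the tents of height 1 and half-width $\nu$ centered at $x+\nu$ and $x+2\nu$. Their sum $\chi$ equals 1 on the middle third of the cell. Let $P=B(\chi^+)$ and $Q=-B(\chi^-)$, computed over all rounds so far.

A *visit* to the cell lasts as long as $|P|<U$ and $|Q|<U$. During the visit the adversary chooses $e_t=\pm\frac12$ as follows.

- If $\lambda_t$ is in the interior of the cell, $e_t$ has the sign of $(U+P)\chi^+(\lambda_t)-(U+Q)\chi^-(\lambda_t)$, with ties broken arbitrarily.
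- Otherwise $e_t$ points toward the center of the cell.

In both cases $z_t\in[-1,1]$. Whenever $\lambda_t$ is outside the middle third, $e_t$ points toward the center.

Call a round *near* if $\chi(\lambda_t)\ge1/2$, and *far* otherwise. Each round increases $(U+P)^2+(U+Q)^2$ by at least $\chi(\lambda_t)^2/8$. This quantity is below $8U^2$ before every round of the visit, so a visit has at most $256U^2+1$ near rounds.

**The order of visits.** A completed visit ends with a tent $\chi^*\in\{\chi^+,\chi^-\}$ and a sign $\sigma$ such that $\sigma B(\chi^*)\ge U$. The cell *survives* if $\sigma=1$ and all later visits are to its right, or if $\sigma=-1$ and all later visits are to its left.

Visit the cells recursively. First run the procedure on the middle third of the cells. If at least half of its survivors have $\sigma=1$, run it next on the right third, and otherwise on the left third. By induction, this visits $r=2^k$ distinct cells and leaves $s\ge(3/2)^k$ survivors.

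Abort the procedure if some visit reaches $8rU$ far rounds. Since $r\le U$, the total number of rounds is at most $400rU^2\le T$.

**If the procedure aborts.** For the cell being visited, let $g$ equal $1-\chi$ to the left of its center and $\chi-1$ to the right. This function is $1/\nu$-Lipschitz. During the visit, $g(\lambda_t)e_t$ is nonnegative in every round and at least $1/4$ in far rounds. So $B(g)$ has increased by at least $2rU$.

It follows that $|B(g)|\ge rU$ either at the start of the visit or at the abort. At that time one of the $(1+\epsilon)$-Lipschitz maps $\mathrm{id}\pm ag$ gains at least
$$2arU-400a^2rU^2=r/400\ge(3/2)^k/400.$$

**If the procedure completes.** After the visit to a surviving cell, every forecast in that cell receives a residual of sign $\sigma$. So $\sigma B(\chi^*)\ge U$ still holds at the end. Let $f=a\sum\sigma\chi^*$, summed over the survivors. Then $f$ is $\epsilon$-Lipschitz and $B(f)\ge asU$.

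A round with $f(\lambda_t)\ne0$ is either a near round of a survivor's visit or a far round of some visit. Since $r^2=4^k\le sU$, there are at most $8r^2U\le8sU^2$ far rounds. Hence $V(f)\le400a^2sU^2$, and
$$G(\mathrm{id}+f)\ge2asU-400a^2sU^2=s/400\ge(3/2)^k/400.\qquad\square$$

## C Proof of Theorem 3

### C.1 Lower bound

Suppose a forecaster has expected regret at most $R$ against every adversary. Set
$$m=\lfloor(T/200)^{1/5}\rfloor,\qquad n=200m^4,\qquad T'=mn,\qquad\delta=\frac1{40m^2},\qquad\gamma=\frac\delta{10}.$$
Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. Play $m$ epochs of $n$ rounds with unit weights, and use weight zero afterward. In epoch $i$ let $z_t=(p_t,\xi_t)$, where $p_t=i/m$ and the $\xi_t\in\{-1,1\}$ are drawn independently with mean $\delta\sigma_i$. Write $\lambda_t=(x_t,y_t)$ and $\eta_t=p_t-x_t$.

**The first coordinate has small bias.** The adversary could have switched to weight zero after any fixed round $t$. Comparing with the translation by $(a,0)$ gives $2a\,\mathbb E\sum_{\tau\le t}\eta_\tau-a^2T'\le R$ for every real $a$. Thus $\big|\mathbb E\sum_{\tau\le t}\eta_\tau\big|\le\sqrt{RT'}$ for all $t\le T'$. Since $p_t$ is nondecreasing in $[0,1]$, summation by parts gives
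$$\mathbb E\sum_{t\le T'}p_t\eta_t\le2\sqrt{RT'}.\tag{7}$$

**The second coordinate is hard to predict.** One observation $\xi_t$ has KL divergence at most $4\delta^2$ between $\sigma_i=1$ and $\sigma_i=-1$. By Pinsker's inequality, the two laws of the history at any time in epoch $i$ are within total variation $\sqrt{2n\delta^2}=1/2$. Since $(y-\delta)^2+(y+\delta)^2\ge2\delta^2$, every round of epoch $i$ satisfies
$$\mathbb E(y_t-\delta\sigma_i)^2\ge\delta^2/2.\tag{8}$$

**The comparator.** Let $g$ interpolate the values $g(i/m)=\delta\sigma_i$ linearly and be constant outside $[1/m,1]$. Its Lipschitz constant is at most $2\delta m=\sqrt\gamma$. The map
$$\psi(x,y)=\big((1-\gamma)x,\ g(x)\big)$$
is 1-Lipschitz because $(1-\gamma)^2+\gamma\le1$.

In round $t$, its gain in the first coordinate is
$$-2\gamma x_t\eta_t-\gamma^2x_t^2\ge2\gamma\eta_t^2-2\gamma p_t\eta_t-\gamma^2 .$$
Given the signs, the past and $\lambda_t$, its expected gain in the second coordinate is
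$$(y_t-\delta\sigma_i)^2-(g(x_t)-g(p_t))^2\ge(y_t-\delta\sigma_i)^2-\gamma\eta_t^2 .$$
Summing and using Eqs. (7) and (8),
$$R\ge T'\delta^2/2-4\gamma\sqrt{RT'}-\gamma^2T'.$$
If $R<T'\delta^2/4$, the right side exceeds $0.29\,T'\delta^2$, a contradiction. Hence $R\ge T'\delta^2/4=m/32$. $\square$

### C.2 Upper bound

Set $\delta=T^{-2/5}$ and $m=\lceil\log_2T\rceil$. For $k=0,\dots,m$, let $\mathcal F_k$ be the cover from Lemma 4 with $\kappa=2^{-k}$, and let $\mathcal F_{-1}=\{0\}$. The prior chooses $k$ uniformly and then a uniform pair $(g,g')\in\mathcal F_k\times\mathcal F_{k-1}$. The test is $\alpha_k(g-g')$, where
$$\alpha_k=\frac{4^k}{1296(m+1)} .$$

Fix $f\in\mathcal F$. Let $f_k\in\mathcal F_k$ be its approximations, with $f_{-1}=0$, and put $g_k=f_k-f_{k-1}$. Then $|g_k|\le3\cdot2^{-k}(\delta+2|f|)$, so
$$V(g_k)\le72\cdot4^{-k}\big(\delta^2T+V(f)\big).$$
By Lemma 3, the score of a test is at most the logarithm of its inverse prior mass. Therefore
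$$B(g_k)\le9\alpha_kV(g_k)+\frac{O(4^k\delta^{-1/2}\log^2T)}{\alpha_k}\le\frac{\delta^2T+V(f)}{2(m+1)}+O(\delta^{-1/2}\log^3T).$$
Also $|f-f_m|\le7/T$, so $B(f-f_m)\le21$. Summing over $k$ gives
$$2B(f)-V(f)\le\delta^2T+O(\delta^{-1/2}\log^4T)=O(T^{1/5}\log^4T).\qquad\square$$

**Proof of Lemma 4.** Extend each $\psi$ to $\mathbb R^2$ as $\psi\circ\Pi_D$, and fix a scale $u\in(0,6]$. For $s\in\mathbb R^2$, let $Y_f(s)$ be the solution $y$ of
$$y-f(y)/u=s.$$
It exists and is unique, being the fixed point of the contraction $y\mapsto(us+\psi(y))/(1+u)$. If $|s|\le4$, then $|Y_f(s)|\le4$.

We use the ε-net theorem (Haussler and Welzl, 1987). For a probability measure and a family of sets of bounded VC dimension, it provides $O(\mu^{-1}\log(2/\mu))$ points that meet every member of measure at least $\mu$. Apply it to rectangles of all orientations inside the disc $\{|s|\le4\}$. We obtain a subset $Q_u$ of the disc, of size $O\big(\kappa^{-2}u^{-1/2}\log\frac{12}{\kappa u}\big)$, that meets every such rectangle of area $\kappa^2\sqrt u/2$.

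Fix a grid of squares of diameter $\zeta=c_0u^2\kappa^2$, where $c_0$ is a small absolute constant. The *code of $f$ at scale $u$* lists, for each $s\in Q_u$, the square containing $Y_f(s)$.

*Claim. If $f$ and $g$ have the same code at scale $u$, then $|f(x)-g(x)|\le\kappa u$ at every $x\in D$ with $|f(x)|\le u$.*

To prove the claim, put $s_f=x-f(x)/u$ and $s_g=x-g(x)/u$, and define
$$\Gamma(v,\Delta)=\langle v-\Delta,\Delta\rangle-\frac u2|v-\Delta|^2 .$$
For any $s$, let $v=s-s_f$ and $\Delta=Y_f(s)-x$. Then $f(Y_f(s))-f(x)=u(\Delta-v)$. The Lipschitz inequality $|\Delta+u(\Delta-v)|^2\le|\Delta|^2$ rearranges to $\Gamma(v,\Delta)\ge0$. Applying the same argument to $g$, with $v'=s-s_g$ and $\Delta'=Y_g(s)-x$, we have
$$\Gamma(v,\Delta)\ge0,\qquad\Gamma(v',\Delta')\ge0.\tag{9}$$

Suppose the claim fails at $x$. Then $s_g-s_f=\ell\omega$ for a unit vector $\omega$ and some $\ell$ with $\kappa<\ell\le3/u$. Consider the rectangle
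$$\big\{s_f+t\omega+r\omega^\perp:\ \kappa/4\le t\le3\kappa/4,\ |r|\le\kappa\sqrt u/2\big\}.$$
It has area $\kappa^2\sqrt u/2$, and it lies in the disc because $|s_f|\le\sqrt2+1$. Choose $s\in Q_u$ in this rectangle, with coordinates $(t,r)$.

With $\theta=t/\ell$, we have $(1-\theta)v+\theta v'=r\omega^\perp$. Since $\Gamma$ is quadratic in its first argument,
$$
\begin{aligned}
(1-\theta)\Gamma(v,\Delta)+\theta\,\Gamma(v',\Delta)&=\Gamma(r\omega^\perp,\Delta)-\frac u2\,t(\ell-t)\\
&\le\frac{r^2}4-\frac{3u\kappa^2}{32}\le-\frac{u\kappa^2}{32}.
\end{aligned}
$$
The first inequality in Eq. (9) now gives $\Gamma(v',\Delta)\le-u\kappa^2/32$.

On the other hand, equal codes give $|\Delta-\Delta'|\le\zeta$. We have $|\Delta|,|\Delta'|\le6$ and $|v'|\le2+3/u$, so the gradient of $\Gamma(v',\cdot)$ is $O(1/u)$ on the segment between $\Delta$ and $\Delta'$. The second inequality in Eq. (9) thus gives $\Gamma(v',\Delta)\ge-O(c_0u\kappa^2)$. For small $c_0$ this is a contradiction, which proves the claim.

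Now use the scales $u=\delta,2\delta,4\delta,\dots$, up to the first one that is at least 3. Let $\mathcal F'$ contain one representative of each combination of codes that occurs. Since $\sum_uu^{-1/2}=O(\delta^{-1/2})$, and each grid square is specified by $O(\log\frac2{\kappa\delta})$ bits, $\mathcal F'$ has the stated size.

Finally, let $g$ be the representative of $f$, and let $x\in D$. Since $|f(x)|<3$, there is a smallest scale $u\ge|f(x)|$, and it satisfies $u\le\delta+2|f(x)|$. The claim gives $|f(x)-g(x)|\le\kappa(\delta+2|f(x)|)$. $\square$

## D Additional Proofs

**Proof of Lemma 1.** Let $\mu<\mu'$, with best responses $a,a'$ and stakes $b,b'$. Optimality gives
$$l(a,0)+\mu b\le l(a',0)+\mu b',\qquad l(a',0)+\mu'b'\le l(a,0)+\mu'b .$$
Adding the two inequalities yields $(\mu'-\mu)(b'-b)\le0$. $\square$

**Proof of Lemma 3.** In all the stated cases $|e_t|\le3$. For a test $h$, put $x=\langle h(\lambda_t),e_t\rangle$ and $q=9|h(\lambda_t)|^2\ge x^2$. The inequality $e^x\le x+e^{x^2}$, valid for all real $x$, gives $e^{x-q}\le1+xe^{-q}$. By convexity in $w_t\in[0,1]$,
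$$e^{w_t(x-q)}\le1+w_t\,xe^{-q}.$$
Multiplying by $e^{M_{t-1}(h)}$ and integrating,
$$\int e^{M_t}d\pi\le\int e^{M_{t-1}}d\pi+w_t\langle F_t(\lambda_t),e_t\rangle\le\int e^{M_{t-1}}d\pi .$$
The lemma follows because $M_0=0$. $\square$

**Proof of Corollary 1.** Let $R_0=O(\log^2T)$ be the deterministic bound of Theorem 1 for $L=1$. If $b$ is a demand curve and $\theta\in(0,1]$, then $\mathrm{id}+\theta b$ is 1-Lipschitz. By Eq. (1),
$$B(b)\le\frac{R_0}{2\theta}+\frac\theta2V(b).$$
Taking $\theta=\min\{1,\sqrt{R_0/V(b)}\}$ proves the guarantee with $\gamma=\sqrt{R_0}$.

Conversely, suppose the guarantee holds with some $\gamma$. Then every 1-Lipschitz map $\psi=\mathrm{id}+b$ satisfies
$$G(\psi)\le2\gamma\sqrt{V(b)}+2\gamma^2-V(b)\le3\gamma^2 .$$
Theorem 1 forces $\gamma=\Omega(\log T)$. $\square$
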